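# Working Sets of Optimal Size for Large Margin Learning with Structured Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines for structured outputs are trained on a small working set drawn from an exponentially large family of margin constraints. Existing dimension-free bounds on this set use only the norms of the joint feature vectors, and the best of them grow like $1/\varepsilon$ in the precision $\varepsilon$. We show that the number of constraints needed is the number of examples plus a quantity determined by the Kolmogorov widths of the feature set. For linear slack penalties with margin re-scaling, this is optimal up to an absolute constant for every feature set. We then analyze two cutting plane algorithms, neither of which needs to know the widths. The first keeps the classical stopping rule and holds a nearly optimal number of constraints at all times. The second adds a total number of constraints that no deterministic method can improve by more than a doubly logarithmic factor. For Gaussian kernels on descriptors of fixed dimension, both bounds are polylogarithmic in $1/\varepsilon$.

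## 1. Introduction

This paper is concerned with the number of margin constraints needed to train a support vector machine (SVM) whose outputs are sequences, trees or other structured objects. With $n$ examples and output space $\mathcal Y$ there are about $n|\mathcal Y|$ constraints, so solvers keep only a working set. Its size governs the cost of each quadratic program (QP) and, when kernels are used, of each prediction.

Tsochantaridis et al. (2005, Theorem 18) bounded this size independently of $|\mathcal Y|$. With linear slack penalties, their algorithm satisfies all constraints up to $\varepsilon$ after adding $O(nB/\varepsilon+CBR^2/\varepsilon^2)$ of them. Here $C$ is the regularization constant, $B$ bounds the loss, and $R$ bounds the norms of the constraint vectors.

Later work reduced the leading term to $K=CR^2/\varepsilon$. The methods of Joachims et al. (2009) and Teo et al. (2010) use $O(K)$ aggregated cuts, each involving up to $n$ outputs. The randomized method of Lacoste-Julien et al. (2013) uses $O(K)$ individual constraints, plus $O(n\log(nB/CR^2))$ if $nB>4CR^2$. The order $K$ cannot be improved in terms of norms alone (Gärtner and Jaggi, 2009; Saha et al., 2009). The hard instances, however, consist of orthogonal vectors, whereas a joint feature map is designed to make different outputs share features.

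We ask what is achievable for a given feature set. Let $d_m$ be its Kolmogorov widths, and put

$$N=\min_{m\ge0}\Big\{m+\frac{Cd_m^2}{\varepsilon}\Big\},\qquad \Gamma=\sum_{k\ge0}\ \min_{m\ge0}\Big\{m+\frac{Cd_m^2}{2^k\varepsilon}\Big\}.$$

Then $N\le K$ and $\Gamma\le2K$, and both can be exponentially smaller than $K$. We prove three results.

- There is a solution with at most $2(n+N)$ support vectors that violates no constraint by more than $\varepsilon$ and whose objective does not exceed the optimum. For every feature set, order $n+N$ constraints can be necessary to certify this accuracy (Theorems 3 and 14).
- If the algorithm of Tsochantaridis et al. halves its tolerance in stages and discards inactive constraints, it never holds more than $n+1+O(\Gamma)$ constraints. For the usual types of decay of the widths this improves to $n+1+O(N)$ (Theorem 5).
- A second algorithm adds only $O(n\log(2B/\varepsilon)+\Gamma)$ constraints in total. For every feature set and losses of order $CR^2$, deterministic methods need the first term, and need the second up to a factor $\log\log K$ (Theorems 11 and 17).

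These upper bounds are never of larger order than the earlier ones, and they extend to all four soft-margin formulations. They count constraints. We do not claim to reduce the running time of randomized solvers.

Logarithmic dependence on $1/\varepsilon$ is classical in finite dimension (Tarasov et al., 1988; Vaidya, 1996). Halbey et al. (2026) obtain it with linear minimization oracles, and Gladin (2026) adapts to the dimension of a subspace discovered during the run. Shattering dimensions have been related to the oracle complexity of a single convex function by Sridharan (2012) and Bullins et al. (2026). Treating the empirical risk as a single function, however, multiplies the number of outputs involved by $n$. Our bounds are additive in $n$.

Several of our tools are borrowed. Theorem 3 uses the concave penalty of Zhang (2010). Discarding inactive cuts goes back at least to Topkis (1970), and Gram–Schmidt arguments related to that of Theorem 5 appear in work on greedy approximation (DeVore et al., 2013; Siegel and Xu, 2022). Our second algorithm is a regularized form of the inscribed ellipsoid method of Tarasov et al. (1988), with a subproblem resembling the Gaussian margin machine of Crammer et al. (2009). The lower bounds use resisting oracles in the manner of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

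Section 2 fixes the setting. Section 3 bounds the size of the working set, and Section 4 the total number of constraints added. Section 5 proves lower bounds, and Section 6 treats special cases.

## 2. Large Margin Problems and Their Widths

We first write the four formulations in a common form, and then define the quantities that appear in the bounds.

### 2.1 Margin Maximization

Let $\Psi$ be a joint feature map into a Hilbert space $\mathcal H$, let $\triangle$ be the loss, and write $\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$. Each formulation is a problem in $z=(w,\xi)\in\mathcal H\oplus\mathbb R^n$:

$$\min_z\ Q(z)=\frac12\|w\|^2+\frac{C}{pn}\sum_{i=1}^n\xi_i^p\quad\text{s.t.}\quad h_c(z):=b_c-\langle\psi_c,w\rangle-\xi_i\le0\ \text{ for all }c=(i,y).\tag{1}$$

With $\triangle=\triangle(y_i,y)$, the data are as follows.

| Formulation | $p$ | $\psi_c$ | $b_c$ |
|---|---|---|---|
| $\mathrm{SVM}_1^{\triangle s}$ | 1 | $\triangle\,\delta\Psi_i(y)$ | $\triangle$ |
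| $\mathrm{SVM}_1^{\triangle m}$ | 1 | $\delta\Psi_i(y)$ | $\triangle$ |
| $\mathrm{SVM}_2^{\triangle s}$ | 2 | $\sqrt\triangle\,\delta\Psi_i(y)$ | $\sqrt\triangle$ |
| $\mathrm{SVM}_2^{\triangle m}$ | 2 | $\delta\Psi_i(y)$ | $\sqrt\triangle$ |

The constraints with $y=y_i$ read $\xi_i\ge0$. They form a set $S_0$, which is always imposed and never counted. For a working set $S$, let $z_S=(w_S,\xi_S)$ be the unique minimizer subject to $S\cup S_0$, and let $Q_S$ be its value. For the full problem we write $z^*$ and $Q^*$. A point is *$\delta$-feasible* if $h_c(z)\le\delta$ for all $c$.

Let $R=\max_c\|\psi_c\|$, let $B\ge\max_cb_c$, and let $0<\varepsilon\le B$. Throughout,

$$A=CB^{p-1},\qquad \tau=\varepsilon/A,\qquad K=R^2/\tau,\qquad L=\lceil\log_2(B/\varepsilon)\rceil.$$

In this notation the bounds of Tsochantaridis et al. have order $n(B/\varepsilon)^p+KB/\varepsilon$.

We take $\mathcal Y$ finite, so that $\mathcal H$ may be taken finite-dimensional. The counts for both algorithms also hold for infinite $\mathcal Y$, because any finite part of a run is a run on the finitely many constraints it has added.

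**Lemma 1** *(a) If $z$ satisfies $S\cup S_0$, then $Q(z)\ge Q_S+\frac12\|w-w_S\|^2$. (b) If $z$ violates these constraints by at most $\delta$, then $Q(z)\ge Q_S-A\delta$.*

**Proof** Every $z'$ satisfying $S\cup S_0$ has $\langle\nabla Q(z_S),z'-z_S\rangle\ge0$. Strong convexity in $w$ gives (a). For (b), take $z'=z+\delta(0,\mathbf 1)$. Convexity gives $Q(z)\ge Q_S-\delta\frac Cn\sum_i\xi_{S,i}^{p-1}$, which is the claim for $p=1$. For $p=2$, the inequality $Q_S\le Q(0,B\mathbf 1)$ shows that the mean of the $\xi_{S,i}$ is at most $B$. ■

### 2.2 Widths

The Kolmogorov widths of the feature set $\mathcal K=\{\psi_c\}$ are

$$d_m=\inf_{\dim V\le m}\ \max_{\psi\in\mathcal K}\operatorname{dist}(\psi,V),$$

where $V$ ranges over linear subspaces. For $\sigma>0$ define

$$N(\sigma)=\min_{m\ge0}\{m+d_m^2/\sigma\},\qquad\Gamma(\sigma)=\sum_{k\ge0}N(2^k\sigma).$$

The function $N$ is nonincreasing, and

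$$\min\{1,R^2/\sigma\}\le N(\sigma)\le R^2/\sigma,\qquad N(\sigma/t)\le tN(\sigma)\quad(t\ge1).\tag{2}$$

In particular $\Gamma(\tau)\le2K$, and $\Gamma(\tau)=O(N(\tau)\log K)$ for $K\ge2$. We write $N_S\le N$ for the corresponding function of $\{\psi_c:c\in S\}$. Adding one constraint raises $N_S$ by at most one.

The *pivots* of a sequence $\phi_1,\dots,\phi_s$ are $\rho_j=\operatorname{dist}(\phi_j,\operatorname{span}\{\phi_l:l<j\})$. Let $D(\sigma)$ be the greatest length of a sequence in $\mathcal K-\mathcal K$ with $\sum_j\rho_j^{-2}\le1/\sigma$.

**Proposition 2** *For every $\sigma>0$,*

$$D(\sigma)\le\min\Big\{\dim\operatorname{span}\mathcal K,\ \ \frac{4R^2}{\sigma},\ \ 8\Gamma(\sigma),\ \ 2N\Big(\frac{\sigma^2}{16R^2}\Big)\Big\}.$$

**Proof** Take such a sequence of length $s\ge1$. The first two bounds follow from $0<\rho_j\le2R$.

Let $\lambda_1\ge\dots\ge\lambda_s$ be the eigenvalues of its Gram matrix. The arithmetic-geometric mean inequality gives $\prod\lambda_j=\prod\rho_j^2\ge(s\sigma)^s$. Also $\sum_{j>m}\lambda_j\le4sd_m^2$ for every $m$. Hence, for every $\sigma'>0$, at most $N(\sigma')$ eigenvalues are at least $4s\sigma'$. Summing

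$$\log_2\frac{\lambda_j}{s\sigma}\le-1+\#\{k\ge0:\lambda_j\ge2^{k-1}s\sigma\}$$

over $j$ gives $s\le\Gamma(\sigma/8)\le8\Gamma(\sigma)$.

Finally, put $t=4R^2/\sigma\ge1$. All eigenvalues are at most $s\sigma t$, so the bound on their product forces at least half of them to be at least $s\sigma/t$. This gives the last bound. ■

## 3. Small Working Sets

We first show how sparse an accurate solution can be. We then give an algorithm whose working set stays small throughout.

### 3.1 Dual Programs and Sparse Solutions

The dual of (1) has a variable $\alpha_c\ge0$ for each $c\notin S_0$. Let $\bar\alpha_i$ be the sum of the variables of example $i$. For $p=1$ one maximizes

$$\Theta(\alpha)=\sum_c\alpha_cb_c-\frac12\Big\|\sum_c\alpha_c\psi_c\Big\|^2$$

subject to $\bar\alpha_i\le C/n$. For $p=2$ these upper bounds are absent, and $\Theta$ has the additional term $-\frac n{2C}\sum_i\bar\alpha_i^2$.

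**Theorem 3** *For each of the four formulations there are a working set with*

$$|S|\le2n+2N(\tau)$$

*and numbers $t_c\in[0,\varepsilon]$ such that the solution $z$ of the QP over $S$, with $b_c$ replaced by $b_c-t_c$, is $\varepsilon$-feasible for (1). Moreover, $Q^*-A\varepsilon\le Q(z)\le Q_S\le Q^*$.*

**Proof** Let $m$ attain $N(\tau)$. Fix $r>d_m$ and a subspace $V$ of dimension at most $m$ within distance $r$ of every $\psi_c$. Put $\lambda=2r^2$ and $\pi(u)=\int_0^u(\varepsilon-\lambda v)_+\,dv$. Let $\alpha$ maximize $\Theta(\alpha)-\sum_c\pi(\alpha_c)$ over the dual domain. A maximizer exists by compactness for $p=1$ and by coercivity for $p=2$. Let $S$ be its support, and let $t_c=\pi'(\alpha_c)$ for all $c\notin S_0$.

By first-order optimality, $\alpha$ also maximizes the concave function $\Theta-\langle t,\cdot\rangle$. This is the dual of (1) with right-hand sides $b_c-t_c$. The corresponding primal solution $z$ is $\varepsilon$-feasible for (1), and it remains optimal when the constraints outside $S$ are removed. The inequalities for the objective follow by relaxation and Lemma 1(b).

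It remains to bound $|S|$. We have $\sum_c\alpha_c\le A$. For $p=2$ this follows from $\bar\alpha_i=C\xi_i/n$, as in Lemma 1. Hence at most $A\lambda/\varepsilon=2r^2/\tau$ variables are at least $\varepsilon/\lambda$.

Suppose that $k$ variables lie in $(0,\varepsilon/\lambda)$. Consider directions $\eta$ supported on them which sum to zero within each example and satisfy $\sum_c\eta_c\psi_c\perp V$. They form a space of dimension at least $k-n-m$. Small steps along $\pm\eta$ are feasible, so second-order optimality gives

$$\lambda\|\eta\|^2\le\Big\|\sum_c\eta_c\psi_c\Big\|^2=\Big\|\sum_c\eta_cP_{V^\perp}\psi_c\Big\|^2,$$

where $P_{V^\perp}$ is the orthogonal projection. Summing over an orthonormal basis of this space yields $\lambda(k-n-m)\le kr^2$, that is, $k\le2(n+m)$.

Thus $|S|\le2(n+m+r^2/\tau)$. Since $|S|$ is an integer, the claim follows by taking $r$ close enough to $d_m$. ■

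### 3.2 Algorithm

Theorem 3 is an existence statement, and it perturbs the margins. Algorithm 1 solves unperturbed QPs and ends with exactly the stopping condition of Tsochantaridis et al. Any sufficiently violated constraint may be selected, for instance by cycling through the examples.

**Algorithm 1** Cutting planes with pruning.

1. Set $S\leftarrow\emptyset$.
2. For $\delta=2^L\varepsilon,\,2^{L-1}\varepsilon,\dots,\varepsilon$, repeat the following while some $c$ has $h_c(z_S)>\delta$:
   - Insert $c$ into $S$ and recompute $z_S$.
   - Delete from $S$ every $c'$ with $h_{c'}(z_S)<0$.
3. Return $S$ and $z_S$.

By convexity, the deletions do not change $z_S$. We call the part of the run with a fixed $\delta$ a *stage*.

### 3.3 Correctness and Complexity

We begin with a primal version of the progress estimates of Tsochantaridis et al.

**Lemma 4** *An insertion at tolerance $\delta$ raises $Q_S$ by at least $\min\{\delta^2/(32R^2),\ \frac C{pn}(\delta/2)^p\}$.*

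**Proof** Let $z,z'$ be the solutions before and after inserting a constraint of example $i$. If $\|w'-w\|\ge\delta/(4R)$, apply Lemma 1(a). Otherwise the new constraint forces $\xi_i'\ge\xi_i+3\delta/4$, while the old constraints of example $i$ hold at $w'$ with slack variable $\xi_i+\delta/4$. Lowering $\xi_i'$ by $\delta/2$ therefore gives a feasible point of the old QP. This lowers the objective by at least $\frac C{pn}(\delta/2)^p$. ■

The main observation is that a surviving constraint has been tight ever since its insertion. This forces orthogonality relations on all later steps.

**Theorem 5** *For each of the four formulations, Algorithm 1 terminates with $z_S$ being $\varepsilon$-feasible. After every deletion step, and hence at termination,*

$$|S|\le n+D(\tau/8).$$

*The number of insertions is at most $128K+4nL$ for $p=1$, and at most $128K+32nB/\varepsilon$ for $p=2$.*

**Proof** The first stage makes no insertion, since $z_\emptyset=0$ is $B$-feasible. Each later stage starts at a $2\delta$-feasible point. By Lemma 1(b), it raises $Q_S$ by at most $2A\delta$ in total. By Lemma 4, it makes at most $64AR^2/\delta+4n$ insertions for $p=1$, and at most $64AR^2/\delta+16nB/\delta$ for $p=2$. Summing over the stages proves termination and the stated counts. Lemma 1(a) also gives

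$$\sum_{\text{insertions}}\frac{\|w'-w\|^2}{\delta^2}\le\sum_{\text{stages}}\frac{4A}\delta\le\frac8\tau.\tag{3}$$

Now fix a moment after a deletion step, and order the members of $S$ by the time of their latest insertion. Call the oldest member belonging to an example its *anchor*. There are at most $n$ anchors. Let $c_1,\dots,c_s$ be the other members in order, let $\hat c_j$ be the anchor of the example of $c_j$, and put $\phi_j=\psi_{c_j}-\psi_{\hat c_j}$. The slack variable cancels in the difference

$$h_{c_j}(z)-h_{\hat c_j}(z)=b_{c_j}-b_{\hat c_j}-\langle\phi_j,w\rangle.$$

Let $z,z'$ be the solutions before and after the latest insertion of $c_j$, made at tolerance $\delta$. Every older member has survived all deletion steps since its own insertion, so it is tight at both $z$ and $z'$. The constraint $c_j$ is violated by more than $\delta$ at $z$ and is tight at $z'$. Therefore

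$$\langle\phi_j,w'-w\rangle>\delta,\qquad\langle\phi_l,w'-w\rangle=0\quad(l<j).$$

The $j$th pivot of $\phi_1,\dots,\phi_s$ is thus at least $\delta/\|w'-w\|$. By (3), $\sum_j\rho_j^{-2}\le8/\tau$, and so $s\le D(\tau/8)$. ■

## 4. A Centered Cutting Plane Algorithm

Our bound on the insertions of Algorithm 1 still contains $K$. To replace it by $\Gamma$, we look for violated constraints at a point well inside the current relaxation.

### 4.1 Centers

For $c=(i,y)$ write $a_c=(\psi_c,e_i)$, so that $h_c(z)=b_c-\langle a_c,z\rangle$. Let $P$ project $\mathcal H\oplus\mathbb R^n$ onto $\mathcal H$. For a positive definite operator $X$ on $\mathcal H\oplus\mathbb R^n$, put

$$E(X)=\tfrac12\operatorname{tr}\big(P(X-I)\big)-\tfrac12\ln\det X.$$

We will use that $\omega(Y)=\operatorname{tr}(Y-I)-\ln\det Y$ is convex and nonnegative on positive definite operators, with $\omega(I)=0$.

A pair $(z,X)$ is *admissible* for $(S,\beta,\delta)$ if

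$$\sqrt\beta\,\big(\delta-h_c(z)\big)\ge\langle a_c,Xa_c\rangle^{1/2}\qquad\text{for all }c\in S\cup S_0.\tag{4}$$

Its *cost* is $\beta(Q(z)-Q^*)+E(X)$. Let $v(S,\beta,\delta)$ be the infimum of the cost, which Proposition 10 shows to be finite for the parameters we use. A *center* is an admissible pair whose cost is within $1/60$ of the infimum. The unknown constant $Q^*$ is not needed to compute one.

By Fischer's determinant inequality, we may restrict $w$ to the span of $\{\psi_c:c\in S\}$ and take $X$ to be the identity on its orthogonal complement in $\mathcal H$. In the variables $(z,X^{1/2})$ this leaves a convex program with second-order cone constraints and a matrix of order at most $n+|S|$. Its data can be computed from the joint kernel.

### 4.2 Algorithm

The algorithm estimates $N_S(\sigma)$ by the semidefinite program

$$\min_{0\preceq\Pi\preceq I}\ \operatorname{tr}\Pi+\sigma^{-1}\max_{c\in S\cup S_0}\langle\psi_c,(I-\Pi)\psi_c\rangle.$$

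Its value is at most $N_S(\sigma)$, since projections are feasible. It is at least $N_S(\sigma)/2$, as one sees by taking the span of the eigenvectors of $\Pi$ with eigenvalue at least $1/2$.

**Algorithm 2** Cutting planes at centers.

1. Set $S\leftarrow\emptyset$, $\delta\leftarrow2^L\varepsilon$ and $M\leftarrow1$.
2. Compute $\hat N$ with $N_S(\delta/A)\le\hat N\le3N_S(\delta/A)$. While $M<n+1+\hat N$, double $M$.
3. Set $\beta=4M/(A\delta)$ and compute a center $(z,X)$ for $(S,\beta,\delta)$.
4. If some $c$ has $h_c(z)>\delta$, add it to $S$ and go to step 2.
5. If $\delta>\varepsilon$, halve $\delta$ and go to step 2. Otherwise return $S$ and $z$.

### 4.3 Correctness and Complexity

We use $v$ as a potential. The first step is to show that every cut raises it by an absolute constant.

**Lemma 6** *If $(z_0,X_0)$ is a center for $(S,\beta,\delta)$ and $h_c(z_0)>\delta$, then $v(S\cup\{c\},\beta,\delta)\ge v(S,\beta,\delta)+1/10$.*

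**Proof** Let $(z_1,X_1)$ be admissible for the enlarged set. Write $X_1=FF^\top$ and $X_0=F\Lambda^2F^\top$, with $\Lambda=\operatorname{diag}(\lambda_j)\succ0$. Put $g=\sqrt\beta(z_1-z_0)$ and $u=F^{-1}g$. The new constraint gives $\langle a_c,g\rangle\ge\|F^\top a_c\|>0$, so $\|u\|\ge1$. Define

$$z=\frac{z_0+z_1}2,\qquad X=F\Big(\Lambda+\frac1{16}(I-\Lambda)^2+\frac3{16}uu^\top\Big)F^\top.$$

We first check that $(z,X)$ is admissible for $S$. Fix $c'\in S\cup S_0$, put $a=F^\top a_{c'}$, and let $s_0,s_1$ be the left sides of (4) at $z_0,z_1$. Then $s_0\ge\|\Lambda a\|$, $s_1\ge\|a\|$ and $s_1-s_0=\langle a,u\rangle$. Their mean $s>0$ satisfies both

$$s^2=s_0s_1+\tfrac14(s_1-s_0)^2\ge\big\langle a,(\Lambda+\tfrac14uu^\top)a\big\rangle$$

and

$$s^2\ge\tfrac14\|(I+\Lambda)a\|^2=\big\langle a,(\Lambda+\tfrac14(I-\Lambda)^2)a\big\rangle.$$

Combining these with weights $3/4$ and $1/4$ gives (4).

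Next we compare the cost of $(z,X)$ with the mean cost of the two given pairs. Since $X\preceq\frac12(X_0+X_1)+\frac3{16}gg^\top$, the trace term exceeds its mean by at most $\frac3{32}\|Pg\|^2$. The term $\beta Q$ is below its mean by at least $\frac18\|Pg\|^2$, which compensates for this.

For the determinant, put $\mu_j=\lambda_j+(1-\lambda_j)^2/16\ge\lambda_j$, and let $k$ maximize $\mu_k$. Then

$$\frac{\det X}{\sqrt{\det X_0\det X_1}}=\Big(1+\frac3{16}\sum_j\frac{u_j^2}{\mu_j}\Big)\prod_j\frac{\mu_j}{\lambda_j}\ \ge\ \frac{\mu_k+3/16}{\lambda_k}=\frac98+\frac{(\lambda_k-2)^2}{16\lambda_k}.$$

Writing $v=v(S,\beta,\delta)$, we obtain

$$v\le\tfrac12\big(v+\tfrac1{60}+\operatorname{cost}(z_1,X_1)\big)-\tfrac12\ln\tfrac98.$$

The claim follows because $\ln\frac98-\frac1{60}>\frac1{10}$. ■

The widths enter through the next lemma. It lets us shrink $X$ while paying only for a chosen subspace and the slack variables.

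**Lemma 7** *Let $V\subseteq\mathcal H$ be a subspace, let $W$ be its orthogonal complement in $\mathcal H$, and let $0<\theta\le1$. Then*

$$E\big(\theta X+(1-\theta)P_W\big)\le E(X)+\frac{n+\dim V}2\ln\frac1\theta.$$

*This also holds with $n=0$.*

**Proof** Let $Z$ be the Schur complement of the block $X_{WW}$ in $X$. It acts on $V\oplus\mathbb R^n$, and

$$2E(X)=\omega(X_{WW})+\operatorname{tr}(X_{VV}-I)-\ln\det Z.$$

Under the stated change, the first term does not increase, by convexity. The second does not increase either. Schur complements are monotone and homogeneous, so the new complement dominates $\theta Z$. This bounds the third term. ■

Call $(S,M,\delta)$ *calibrated* if $M\ge n+N_S(\delta/A)$. In the next three statements we assume this and put $\beta=4M/(A\delta)$.

**Proposition 8** *Let $\beta'\ge\beta$ and $\delta'\le\delta$, and let $(z',X')$ be admissible for $(S,\beta',\delta')$. Then*

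$$v(S,\beta,\delta)\le\beta\Big(\frac{Q(z')+Q_S}2-Q^*\Big)+E(X')+\frac M2\ln\frac{4\beta'}\beta.$$

**Proof** Calibration provides $V$ with $n+\dim V\le M$ and $\operatorname{dist}(\psi_c,V)^2\le M\delta/A=\beta\delta^2/4$ for $c\in S\cup S_0$. Put $z=(z'+z_S)/2$ and $\theta=\beta/(4\beta')$. For these constraints,

$$\delta-h_c(z)\ge\tfrac12\sqrt{\langle a_c,X'a_c\rangle/\beta'}+\tfrac12\delta.$$

Hence $\beta(\delta-h_c(z))^2\ge\theta\langle a_c,X'a_c\rangle+\langle a_c,P_Wa_c\rangle$. The pair $(z,\theta X'+(1-\theta)P_W)$ is therefore admissible. Convexity of $Q$ and Lemma 7 bound its cost. ■

**Corollary 9** *A center $(z,X)$ satisfies $Q(z)\le Q_S+A\delta/2$. If $z$ is $\delta$-feasible, then $Q^*-Q_S\le\frac32A\delta$.*

**Proof** Applying Proposition 8 to the center itself gives $\beta(Q(z)-Q_S)\le2M\ln2+\frac1{30}\le2M$. The second claim follows from Lemma 1(b) for the full problem. ■

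**Proposition 10** *The potential satisfies*

$$-\beta A(B+\delta)\ \le\ v(S,\beta,\delta)+\frac n2\ln(\beta\delta^2)\ \le\ \Gamma(\delta/A)+n.$$

**Proof** For the lower bound, take an admissible pair and put $u_i=1+\xi_i/\delta$. The constraints in $S_0$ give $u_i>0$ and $\langle e_i,Xe_i\rangle\le\beta\delta^2u_i^2$. Fischer's inequality and $\omega\ge0$ then give

$$E(X)\ge-\frac n2\ln(\beta\delta^2)-\sum_i\ln u_i.$$

We have $Q^*\le AB/p$, and for $p=2$ we may use $\xi_i^2/2\ge B\xi_i-B^2/2$. In both cases $Q(z)-Q^*\ge\frac An\sum_i\xi_i-AB$. Since $\beta A\delta\ge n$, this yields $\beta(Q(z)-Q^*)\ge\sum_iu_i-\beta A(B+\delta)$. Add the two estimates and use $u_i\ge\ln u_i$.

For the upper bound, put $\sigma=\delta/A$ and let the subspace $V_k$ attain $N_S(2^k\sigma)$. Then $\dim V_k\le N(2^k\sigma)$, and $\operatorname{dist}(\psi_c,V_k)^2\le2^kM\sigma$ for $c\in S$. Choose $J\ge0$ with $2^{J+1}M\sigma\ge R^2$, and define operators on $\mathcal H$ by

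$$Y_J=I,\qquad Y_k=\tfrac14Y_{k+1}+\tfrac34P_{V_k^\perp}\quad(0\le k<J).$$

Downward induction gives $\langle\psi_c,Y_k\psi_c\rangle\le2^{k+1}M\sigma$ for $c\in S$. Lemma 7 with $n=0$ gives $\frac12\omega(Y_0)\le\Gamma(\sigma)\ln2$. Since $\beta\delta^2=4M\sigma$, the pair $(z^*,\,Y_0\oplus\frac12\beta\delta^2I_n)$ is admissible. Its cost is at most $\Gamma(\sigma)-\frac n2\ln(\beta\delta^2/2)$. ■

Together these estimates bound the total number of cuts.

**Theorem 11** *For each of the four formulations, Algorithm 2 terminates after adding*

$$O\big(n(L+1)+\Gamma(\tau)\big)$$

*constraints, where the implied constant is absolute. Its output $z$ is $\varepsilon$-feasible, with $Q(z)\le Q_S+A\varepsilon/2$ and $Q_S\ge Q^*-\frac32A\varepsilon$.*

**Proof** A *round* is one pass starting at step 2. Because of the extra $1$ in that step, $(S,M,\delta)$ is calibrated both before and after the addition in step 4. In every round,

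$$M\le6\big(n+N(\delta/A)\big),\qquad Q^*-Q_S\le3A\delta.\tag{5}$$

The first inequality follows from the doubling rule and the monotonicity of $N$. The second holds initially because $Q^*\le AB$. Additions preserve it, and Corollary 9 restores it whenever $\delta$ is halved.

Suppose that the parameters change from $(M,\beta,\delta)$ to $(M',\beta',\delta')$ between two rounds, and let $S$ be the working set of the later round. Every pair $(z',X')$ admissible in that round has $Q^*-Q(z')\le4A\delta'$, by (5) and Lemma 1(b). Proposition 8 and $Q_S\le Q^*$ show that $v(S,\beta,\delta)$ exceeds the cost of this pair by at most

$$\Big(\beta'-\frac\beta2\Big)\big(Q^*-Q(z')\big)+\frac M2\ln\frac{8M'}M\le16M'+2M'.$$

A change of parameters thus lowers the potential by at most $18M'$.

There are $L$ halvings of $\delta$. The values $M'$ at which $M$ increases are distinct powers of two, so their sum is at most twice the largest. By (5), all changes together lower the potential by at most $108\,\big(n(L+2)+3\Gamma(\tau)\big)$.

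In the first round $M\le2n$ and $\delta\ge B$, so $\beta A(B+\delta)\le16n$. Afterwards $\beta\delta^2=4M\delta/A$ falls by a factor of at most $2^L$. By Proposition 10, the potential never exceeds its initial value by more than $\Gamma(\tau)+n(L+17)$.

By Lemma 6, the number of additions before any round is at most ten times the sum of these two quantities. This proves termination and the bound. The claims about the output follow from the stopping rule and Corollary 9. ■

The two algorithms can be combined to recover the classical stopping condition.

**Corollary 12** *Let $K\ge1$. Using $O(n\log(2KB/\varepsilon)+\Gamma(\tau/K))$ constraints of (1), one can find a working set with $|S|\le2n+D(\tau/(160K))$ for which $z_S$ is $\varepsilon$-feasible.*

**Proof** Run Algorithm 2 with precision $\varepsilon'=\varepsilon/(20K)$. Then run Algorithm 1 with the same precision, using only the constraints just collected. The resulting set $S'$ has $Q^*-Q_{S'}\le\frac52A\varepsilon'=\varepsilon^2/(8R^2)$. Add a most violated constraint at $w_{S'}$ for each example. By Lemma 1(a), re-solving moves $w$ by at most $\varepsilon/(2R)$. Each $\langle\psi_c,w\rangle$ changes by at most $\varepsilon/2$, so no violation exceeds $\varepsilon$. ■

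## 5. Lower Bounds

This section concerns $\mathrm{SVM}_1^{\triangle m}$, so $A=C$. Fix any compact set $\mathcal K$ in a Hilbert space, and define $R,N,\Gamma$ and $K$ from it. Put $b_0=2CR^2$.

We describe an instance by a finite nonempty list of pairs $(\psi,b)$ for each example, with $0<b\le4CR^2$. Such lists are realized by giving the examples distinct correct outputs with feature vector $0$. Each incorrect output is assigned a listed pair, with repetitions allowed, and receives feature vector $-\psi$ and loss $b$.

**Lemma 13** *Let $\sigma\le R^2$. There are $m\ge\max\{1,N(\sigma)/8\}$ vectors $\psi_1,\dots,\psi_m\in\mathcal K$ such that, for every $t\in[-1,1]^m$, some $u$ with $\|u\|^2\le2/\sigma$ satisfies $\langle u,\psi_j\rangle=t_j$ for all $j$.*

**Proof** If $N(\sigma)<2$, take one vector of norm $R$. Otherwise let $k=\lfloor N(\sigma)/2\rfloor\ge N(\sigma)/4$. The definition of $N$ gives $d_{k-1}^2>k\sigma$.

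Choose $k$ vectors of $\mathcal K$ with maximal Gram determinant. Each has distance at least $d_{k-1}$ from the span of the others, so their dual basis satisfies $\|u_j\|^2<1/(k\sigma)$. The mean of $\|\sum_js_ju_j\|^2$ over all sign vectors $s$ is therefore less than $1/\sigma$. Hence more than $2^{k-1}$ sign vectors give a value of at most $2/\sigma$.

By the lemma of Sauer (1972), a family of more than $\sum_{j<m}\binom kj$ sign vectors realizes all sign patterns on some $m$ coordinates. This applies with $m=\lceil k/2\rceil$. Convex combinations then give the whole cube. ■

### 5.1 Size of the Working Set

The working sets of Theorems 3, 5 and 11 all satisfy $Q_S\ge Q^*-2C\varepsilon$. So does the support of any dual solution of that accuracy, however it was computed.

**Theorem 14** *If $K\ge64$, there is an instance with constraint vectors from $\mathcal K$ in which $Q_S\ge Q^*-2C\varepsilon$ implies*

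$$|S|>\max\{n/2,\ N(\tau)/1024\}.$$

**Proof** Apply Lemma 13 with $\sigma=64\tau$, so that $m\ge N(\tau)/512$ by (2). Put $w^*=\frac Cm\sum_j\psi_j$, and give every example the pairs $(\psi_j,\,b_0+\langle\psi_j,w^*\rangle)$. The point $(w^*,b_0\mathbf 1)$ is optimal, with all multipliers equal to $C/(nm)$.

If $|S|\le n/2$, set the slack variables of the unrepresented examples to zero. This lowers the objective by at least $C^2R^2>2C\varepsilon$.

If $|S|\le m/2$, take $u$ from Lemma 13 with $t_j=0$ for the vectors used in $S$ and $t_j=1$ for the others. Then $\langle u,w^*\rangle\ge C/2$. Moving $w^*$ along $u$ preserves the constraints in $S$, and the best such move lowers the objective by

$$\frac{\langle u,w^*\rangle^2}{2\|u\|^2}\ge\frac{C^2\sigma}{16}=4C\varepsilon.\qquad■$$

### 5.2 Number of Constraints Added

Consider a deterministic method that submits queries $(i,w,\xi_i)$. The oracle returns a most violated constraint of example $i$, or reports that none is violated. Only answers that return a constraint are *charged*. The method must output a $w$ whose objective, with optimal slack variables, is at most $Q^*+2C\varepsilon$. It must do so on all instances with vectors in $\{t\psi:|t|\le1,\ \psi\in\mathcal K\}$, a set with the same widths as $\mathcal K$. Both algorithms above fit this model.

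In the two proofs below, the answers given so far are always valid for a finite instance that changes only after charged answers. A correct method therefore either halts or can be charged arbitrarily often, and we may assume that it halts.

**Proposition 15** *For each integer $k$ with $14\le k\le\log_2K$, some instance forces at least $kN(2^k\tau)/96$ charged answers.*

**Proof** Apply Lemma 13 with $\sigma=2^k\tau$, and put $\ell=\varepsilon2^{k/2}/3$. All examples will have the same constraints, of the form $\xi_i\ge b_0+g(w)$ for affine functions $g$. Initially only $g=0$ is *committed*. For each $j\le m$ keep numbers $t_j$ and $\mu_j$, initially zero, and two *pending* functions

$$g_{j,s}(w)=3^{-t_j}\big(3^{-t_j}\ell+s(\langle\psi_j,w\rangle-\mu_j)\big),\qquad s=\pm1.$$

Let $U$ be the maximum of all committed and pending functions.

On a query with $\xi_i\ge b_0+U(w)$, report no violation. Otherwise return a function attaining $U(w)$. If this is a pending $g_{j,s}$, commit it, replace $\mu_j$ by $\mu_j-2s3^{-t_j}\ell$, and increase $t_j$ by one.

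In terms of the old values, the two new pending functions are at most $3^{-t_j-1}\big(\frac73\,3^{-t_j}\ell+|\langle\psi_j,w\rangle-\mu_j|\big)$. This does not exceed the maximum of the two old ones. So $U$ never increases, and all answers remain valid for the committed functions.

When the method outputs $\hat w$, commit a pending function that is largest at $\hat w$, with the same update. Its value at $\hat w$ is at least $\max_j9^{-t_j}\ell$, where the $t_j$ are taken before this last update.

Throughout, $|\mu_j|\le3\ell$. Hence all losses lie within $4\ell\le CR^2$ of $b_0$. By Lemma 13, some $u$ with $\|u\|^2\le18\ell^2/\sigma=2C\varepsilon$ has $\langle\psi_j,u\rangle$ equal to the final $\mu_j$ for all $j$. After a commitment at level $t$, the later moves of $\mu_j$ total at most $3^{-t}\ell$. Every committed function is therefore nonpositive at $u$, and $Q^*\le Cb_0+C\varepsilon$.

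Correctness now requires $9^{-t_j}\ell\le3\varepsilon$ for every $j$. Thus $t_j\ge\frac k2\log_92-1\ge k/12$, and at least $mk/12$ answers were charged. ■

**Proposition 16** *If $K$ exceeds an absolute constant, some instance forces $\Omega(n\log K)$ charged answers.*

**Proof** For $n=1$, use Proposition 15 with $k=\lfloor\log_2K\rfloor$. Let $n\ge2$, take $\psi\in\mathcal K$ of norm $R$, and put $x=\langle\psi,w\rangle/(CR^2)$. We use constraints $\xi_i\ge CR^2g(x)$, where $g$ is affine with slope in $[-1,1]$. On the line spanned by $\psi$, and in units of $C^2R^2$, the regularizer is $x^2/2$ and the permitted error is $2/K$. Leaving this line only increases the objective.

We maintain convex differentiable functions $U_i$. Initially they equal $2+x^2/2$ on $[-1,1]$ and continue linearly outside. A query with $\xi_i<CR^2U_i(x)$ is answered by the tangent of $U_i$ at $x$. Any other query receives a report of no violation.

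Put $G(x)=x^2/2+\frac1n\sum_iU_i(x)$. We also maintain an interval $I=(\mu-\ell,\mu+\ell)$, initially $(-1,1)$, such that $G'(\mu)=0$ and all $U_i''=1$ on $I$.

Fix a $C^2$ function $\chi\ge0$, supported in $[-1,1]$, with $\chi(u)=1+u$ for $|u|\le\frac12$. Fix $\gamma\in(0,\frac12]$ with $2\gamma|\chi''|\le1$. Suppose that $n'\ge n/2$ examples have no charged query in $I$. A *tilt* with sign $s$ subtracts

$$\frac n{n'}\,\gamma\ell^2\,\chi\big(s(x-\mu)/\ell\big)$$

from each of their functions $U_i$. These remain convex, do not increase, and keep every tangent already returned. Earlier answers therefore remain valid.

The minimizer of $G$ moves to $\mu+s\gamma\ell/2$. The invariant holds again on the interval of radius $\gamma\ell/2$ about that point, and the intervals for the two signs are disjoint. Since the $U_i$ never change outside $(-1,1)$, their tangents have slopes in $[-1,1]$ and intercepts in $[3/2,2]$.

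Whenever the number of charged queries in $I$ reaches $\lfloor n/2\rfloor$, tilt towards a new interval containing at most half of them. Each tilt thus requires at least $n/6$ new charged answers.

Suppose that the method outputs $\hat x$ after $t$ tilts. Tilt once more, away from $\hat x$. Then $\hat x$ lies outside the new interval, on which $G''=2$. Hence $G(\hat x)-\min G\ge(\gamma/2)^{2t+2}$.

Give each example its returned tangents and its tangent at $\hat x$. On the line, the resulting objective is at most $G$, with equality at $\hat x$. Correctness requires $(\gamma/2)^{2t+2}\le2/K$, so $t=\Omega(\log K)$. ■

**Theorem 17** *Let $K$ exceed an absolute constant. For every $\mathcal K$ and $n$, every deterministic method receives*

$$\Omega\Big(n\log K+\max_{14\le k\le\log_2K}kN(2^k\tau)\Big),\quad\text{and hence}\quad\Omega\Big(n\log K+\frac{\Gamma(\tau)}{\log\log K}\Big),$$

*constraints on some instance.*

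**Proof** The first bound is obtained by taking the worse of the instances in Propositions 15 and 16. Let $H$ denote the maximum over $k$. By (2), the terms of $\Gamma(\tau)$ with $k<14$ or $k>\log_2K$ sum to $O(H)$. Each remaining term is at most $H/k$. Thus $\Gamma(\tau)=O(H\log\log K)$. ■

With $B=4CR^2$, Theorem 11 gives $O(n\log K+\Gamma(\tau))$ on the same class of instances.

The remaining gaps close when the widths decay regularly. Fix $\mathcal K$ and let $\tau\to0$. If $N(\tau)$ has the order of a positive power of $1/\tau$, then $\Gamma(\tau)$ and $D(\tau/8)$ are $O(N(\tau))$. If instead $N(\tau^2)=O(N(\tau))$, Proposition 2 again gives $D(\tau/8)=O(N(\tau))$, and the choice $k=\lfloor\frac12\log_2K\rfloor$ gives $\Gamma(\tau)=O(H)$. In both cases the size bound of Theorem 5 and the count of Theorem 11 have optimal order.

## 6. Specific Kernels and Special Cases

To apply the results, it suffices to bound the widths of the feature map. We state the examples for $\mathrm{SVM}_1^{\triangle m}$.

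### 6.1 Modeling

Weighted grammars and alignment models have an explicit feature space of some dimension $d$. For kernel models, suppose that an input-output pair has at most $T$ parts, such as segments or rule applications. Each part has a descriptor $u_t(x,y)\in[0,1]^q$, and

$$\Psi(x,y)=\sum_t\Phi\big(u_t(x,y)\big),$$

where $\Phi$ is the feature map of a kernel. The descriptors may depend arbitrarily on $x$ and $y$, so the constraint vectors can span a space of dimension close to $n|\mathcal Y|$. If the set $\Phi([0,1]^q)$ has widths $r_m$, then $d_m\le2Tr_m$.

### 6.2 Sparseness

For the Gaussian kernel $\exp(-\|u-u'\|^2/2s^2)$, the coordinates of $\Phi(u)$ can be taken as $e^{-\|u\|^2/2s^2}(u/s)^{a}/\sqrt{a!}$, over multi-indices $a$. At most $l^q$ of them have degree below $l$. The squares of the others sum to at most $(q/s^2)^l/l!$, which therefore bounds $r_{l^q}^2$.

For a kernel whose function space is the Sobolev space of order $\nu>q/2$, such as a Matérn kernel, interpolation on a grid of mesh $h$ has uniform error $O(h^{\nu-q/2})$ over the unit ball of that space (Wendland, 2005, Chapter 11). Hence $r_m=O(m^{1/2-\nu/q})$.

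Put $\kappa=CT^2/\varepsilon$ and assume $\kappa\ge2$. Substituting these widths into the definitions and using Proposition 2 gives the following bounds. The constants depend only on the kernel and on $q$.

| Features | Working set (Theorem 5) | Constraints added (Theorem 11) |
|---|---|---|
| Dimension $d$ | $n+d$ | $O(n(L+1)+d\log(2+K/d))$ |
| Gaussian | $n+O(\log^q\kappa)$ | $O(n(L+1)+\log^{q+1}\kappa)$ |
| Sobolev of order $\nu$ | $n+O(\kappa^{q/(2\nu)})$ | $O(n(L+1)+\kappa^{q/(2\nu)})$ |

The first row recovers the classical finite-dimensional behavior. In the other two rows, the earlier norm-based bounds are linear in $\kappa$. For Gaussian kernels, Corollary 12 reaches the original stopping condition using $O(n\log(\kappa B/\varepsilon)+\log^{q+1}\kappa)$ constraints in total.

## 7. Conclusions

The number of constraints needed by a structured SVM is additive in the sample size and in a width measure of the joint feature set. For linear penalties with margin re-scaling, we determined the worst-case size of a sufficient working set up to an absolute constant for every feature set. We also determined, up to a factor $\log\log K$, how many constraints a deterministic method must add when the losses have order $CR^2$.

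Some questions remain. When the widths decay irregularly, the size bound for unperturbed QPs in Theorem 5 may exceed the lower bound by a logarithmic factor. Our lower bounds do not cover the other three formulations, and Theorem 17 does not cover randomized methods. Finally, computing a center is more expensive than solving a QP, and we have not tested experimentally when the saving in constraints outweighs this cost.
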